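# MATCHING LOWER BOUNDS FOR POLYNOMIAL CONVERGENCE RATES OF MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every aperiodic positive Harris chain has a function $U\ge0$ with $PU\le U+1$ whose stationary tail gives a nearly sharp lower bound on the total variation distance to stationarity. For almost every starting point, the bound is sharp up to a constant factor, a change of time from $n$ to $n^{1-\delta}$, and an error smaller than any power of $n$. For $0<\alpha<1$, the drift condition $PV\le V-cV^\alpha+b\mathbb 1_C$ has an almost everywhere finite solution if and only if every such $U$ has a finite stationary moment of order $\alpha$. Consequently, if the polynomial order of convergence is positive and finite, one test function $V$ gives the exact order in the $V^\gamma$-norms below the critical power, and the exact threshold in $\gamma$ for the central limit theorem. Reversibility is not assumed. The examples concern birth and death chains, the independence sampler and Peskun's ordering.

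## 1. Introduction

This paper asks how much is lost when the polynomial convergence rate of a Markov chain is estimated by test functions. We answer the question for each individual chain, not only for the worst chain in a class.

Let $\mathbf X=(X_0,X_1,\dots)$ be an aperiodic positive Harris chain with transition kernel $P$ and invariant distribution $\pi$. Jarner and Roberts (2002) showed that the drift condition

$$PV+cV^\alpha\le V+b\mathbb 1_C, \tag{1}$$

with $V\ge1$, $C$ petite and $0<\alpha<1$, implies

$$n^{(\alpha-\gamma)/(1-\alpha)}\,\|P^n(x,\cdot)-\pi\|_{V^\gamma}\to0,\qquad 0\le\gamma\le\alpha. \tag{2}$$

In the other direction, an argument of Hairer (2009) shows that any $U\ge0$ with

$$PU\le U+b \tag{3}$$

gives the lower bound

$$\|P^n(x,\cdot)-\pi\|\ge\sup_{t>0}\Big\{\pi(U>t)-\frac{U(x)+bn}{t}\Big\}. \tag{4}$$

Brešar and Mijatović (2024) and Brešar, Mijatović and Roberts (2025) combined this argument with further drift conditions and obtained matching exponents in several classes of models. The second paper recalls a long-standing conjecture that subgeometric drift bounds are far more realistic than geometric ones. Its Section 2.3.2 expresses the expectation that, for all polynomially ergodic chains, the function used for the upper bound also gives a matching lower bound. The lack of a converse leading from subgeometric convergence back to a drift condition was noted by Bakry, Cattiaux and Guillin (2008).

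We prove converses to both bounds.

- Theorem 3.1 shows that (4) detects every failure of a rate $O(1/r(n))$ with $r$ doubling. Theorem 3.2 shows that a single $U$ makes (4) nearly sharp at all large times.
- Theorem 3.4 states that, for each $0<\alpha<1$, exactly one of the following holds: (1) has a solution, or (3) has a solution with $\pi(U^\alpha)=\infty$.
- Theorem 3.6 treats chains whose total variation order $p_*$ is positive and finite. With $\alpha_*=p_*/(1+p_*)$, one function $V$ solves (1) for every $\alpha<\alpha_*$, and the order in the $V^\gamma$-norm is exactly $(\alpha_*-\gamma)/(1-\alpha_*)$ for $0\le\gamma<\alpha_*$.

Thus, once $V$ is chosen well, the orders given by (2) cannot be improved for any such chain. This confirms the expectation above for a suitable choice of test function. Our test functions may be infinite on a $\pi$-null set, and they are in general not explicit.

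Three other lines of work are close to ours. Quinn and Verbitsky (2018) proved that a sublinear inequality $u\ge G(u^\alpha)$ has a solution in $L^\alpha$ exactly when $G$ satisfies a $(1,\alpha)$ norm inequality, provided $G$ is quasi-symmetric and obeys a weak maximum principle. Theorem 3.4 is a counterpart for Markov chains without symmetry. Capacity conditions like the one in Theorem 3.1 were used for weak Poincaré inequalities, in a reversible setting, by Barthe, Cattiaux and Roberto (2005). For countable chains, Wei (2020) characterized infinite integer moments of return times by sequences of test functions.

Section 2 contains definitions and preliminary bounds. The main theorems are proved in Section 3 and applied to central limit theorems in Section 4. The examples in Section 5 show that the logarithmic loss allowed by Corollary 3.5 does occur, that the doubling assumption is necessary, and that improving a chain in Peskun's sense can destroy (1).

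## 2. Definitions and the known bounds

The state space $(E,\mathcal E)$ has a countably generated $\sigma$-algebra, and all sets and functions are measurable. Our terminology is that of Meyn and Tweedie (1993). **Throughout, $P$ is $\psi$-irreducible, aperiodic and positive Harris recurrent.** Hence $\|\lambda P^n-\pi\|$ decreases to 0 for every initial law $\lambda$, petite sets are small, and nonempty absorbing sets have $\pi$-measure 1. "Almost every" refers to $\pi$.

For a signed measure $\sigma$, put $\|\sigma\|_f=\sup_{|g|\le f}|\sigma(g)|$ and $\|\sigma\|=\|\sigma\|_1$. Write
$$d_n(x)=\|P^n(x,\cdot)-\pi\|.$$
The *order* of a nonnegative sequence $(a_n)$ is $\sup\{p:n^pa_n\to0\}$.

A *solution of* (1) is a function $V\colon E\to[1,\infty]$, not identically infinite, which satisfies (1) for some $0<c,b<\infty$ and some petite set $C$. Let $\mathcal U$ be the class of functions $U\colon E\to[0,\infty]$, not identically infinite, which satisfy (3) for some $0<b<\infty$. Solutions of (1) belong to $\mathcal U$. For $U\in\mathcal U$ the set $\{U<\infty\}$ is absorbing, so $U$ is finite almost everywhere.

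The following is Theorem 3.6 of Jarner and Roberts (2002), applied on $\{V<\infty\}$.

**THEOREM 2.1.** *If $V$ is a solution of* (1), *then* (2) *holds whenever $V(x)<\infty$.*

The next lemma is the form of Hairer's argument that we need. Weighted versions appear in Brešar and Mijatović (2024).

**LEMMA 2.2.** *Suppose $U\ge0$ satisfies* (3), *$U(x)<\infty$ and $t>0$. Then*
$$\mathsf P_x\Big(\max_{k\le n}U(X_k)>t\Big)\le\frac{U(x)+bn}{t}. \tag{5}$$
*If $\gamma\ge0$ and $f\ge U^\gamma$, then*
$$\|P^n(x,\cdot)-\pi\|_f\ge t^\gamma\Big\{\pi(U>t)-\frac{U(x)+bn}{t}\Big\}. \tag{6}$$

PROOF. The process $U(X_k)+b(n-k)$, $0\le k\le n$, is a nonnegative supermartingale, which gives (5). For (6), test against $t^\gamma\mathbb 1_{\{U>t\}}$. $\square$

We shall use the regeneration kernel of Nummelin (1984). By Theorem 5.2.2 of Meyn and Tweedie (1993), there are $\ell\ge1$, $\varepsilon>0$, a set $D$ with $\pi(D)>0$ and a probability measure $\nu$ such that $P^\ell(x,\cdot)\ge s(x)\nu$, where $s=\varepsilon\mathbb 1_D$. Fix these and define
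$$K=P^\ell,\quad T=K-s\otimes\nu,\quad G=\sum_{n\ge0}T^n,\quad J=\sum_{j=0}^{\ell-1}P^j,\quad R=JG,\quad \mu=\frac{\pi}{\pi(s)}.$$
The facts in the next lemma are standard.

**LEMMA 2.3.** *We have $\nu G=\mu$. For every petite set $C$ and every $j\ge0$, the function $GP^j\mathbb 1_C$ is bounded. For every $\pi$-integrable $f\ge0$,*
$$PRf+f=Rf+\pi(f)\,\mathbb 1_D/\pi(D). \tag{7}$$

PROOF. Iterating $\pi=\pi T+\pi(s)\nu$ shows that $\pi T^n$ decreases to $\rho=\pi-\pi(s)\nu G$, and $\rho T=\rho$. Since $s=1-T1$, we get $\rho(s)=0$ and so $\rho K=\rho$. Hence $\rho=\rho(E)\pi$, and $\pi(s)>0$ forces $\rho=0$.

Since $C$ is small and $\lambda P^ns\to\pi(s)$ for every law $\lambda$, there is $\delta>0$ with $P^ns\ge\delta\mathbb 1_C$ for all large $n$. Thus $\delta P^j\mathbb 1_C\le K^is$ for some $i$. Telescoping gives $Gs\le1$, so $GKh\le Gh+\nu(h)$ for $h\ge0$. Therefore $GK^is\le1+i$.

Finally, $KGf+f=Gf+\mu(f)s$. Adding $\sum_{j=1}^{\ell-1}P^jGf$ to both sides gives (7). $\square$

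Let $\mathcal H$ be the class of functions $H\colon E\to[0,\infty]$ with $TH\le H$ and $\nu(H)<\infty$. It contains the nonnegative constants, and it contains $Gf$ for every $\pi$-integrable $f\ge0$. The *capacity* of a set $A$ is
$$\operatorname{cap}(A)=\inf\{\nu(H):H\in\mathcal H,\ H\ge\mathbb 1_A\}\le1.$$

**LEMMA 2.4.** *Every $U\in\mathcal U$ is bounded above by a member of $\mathcal H$. Conversely, if $H\in\mathcal H$, then $H\le JH$, $JH\in\mathcal U$ and $PJH\le JH+\nu(H)$.*

PROOF. For $U\in\mathcal U$ we have $KU\le U+\ell b$. Evaluating at a point of $D$ where $U$ is finite shows that $\nu(U)<\infty$. Hence $U+\ell b\,G1\in\mathcal H$.

For $H\in\mathcal H$ we have $KH\le H+\nu(H)$, which gives the stated inequality. Moreover, for $j<\ell$ and $n\ge1$,
$$\nu P^{n\ell-j}(P^jH)\le(n+1)\nu(H)<\infty .$$
So $\{P^jH=\infty\}$ is null for $\nu P^{n\ell-j}$. Letting $n\to\infty$ shows that it is $\pi$-null. Thus $JH$ is finite almost everywhere. $\square$

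## 3. Lower bounds and drift conditions

A *rate function* is a continuous nondecreasing map $r\colon[0,\infty)\to[1,\infty)$. It is *doubling* if $r(2t)\le2^\kappa r(t)$ for all $t$ and some $\kappa\ge1$. In that case
$$r(t)\le(2t/u)^\kappa\,r(u),\qquad 0<u\le t. \tag{8}$$
We first show that these rates are determined by the stationary tails of the functions in $\mathcal U$.

**THEOREM 3.1.** *For a doubling rate function $r$, the following are equivalent:*

(i) *$\sup_n r(n)d_n(x)<\infty$ for almost every $x$.*

(ii) *$\sup_n r(n)d_n(x)<\infty$ for all $x$ in a set of positive $\pi$-measure.*

(iii) *$\sup_n r(n)\,\pi(U>nr(n))<\infty$ for every $U\in\mathcal U$.*

(iv) *There is $M<\infty$ such that $\mu(A)\le u\operatorname{cap}(A)+M/r(u)$ for all $A\in\mathcal E$ and $u>0$.*

*These conditions also imply $\sup_n r(n)\pi(d_n)<\infty$.*

PROOF. Everything holds trivially if $r$ is bounded, so assume it is not. Clearly (i) implies (ii). If (ii) holds and $U\in\mathcal U$, choose $x$ in the given set with $U(x)<\infty$. Then (4) with $t=nr(n)$ gives (iii).

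Assume (iii). By Lemma 2.4 and (8),
$$\sup_{t\ge0}\,r(t)\,\mu\big(H>tr(t)\big)<\infty,\qquad H\in\mathcal H. \tag{9}$$
Suppose (iv) fails. For each $k\ge1$ there are then $A_k$ and $u_k>0$ with
$$a_k:=\mu(A_k)>u_k\operatorname{cap}(A_k)+\frac{k\,(k2^{k+1})^\kappa}{r(u_k)} .$$
Choose $H_k\in\mathcal H$ with $H_k\ge\mathbb 1_{A_k}$ and $\nu(H_k)<a_k/u_k$, and put
$$H=\sum_k2^{-k}(u_k/a_k)H_k\in\mathcal H.$$
Since $a_k\le\mu(E)$, for large $k$ there is $t_k>0$ with $r(t_k)=k/a_k$. Then $r(u_k)>(k2^{k+1})^\kappa r(t_k)$, and (8) gives $u_k>k2^kt_k$. On $A_k$ we therefore have $H>kt_k/a_k=t_kr(t_k)$. Hence $r(t_k)\mu(H>t_kr(t_k))\ge k$, which contradicts (9).

Finally, assume (iv). The functions $h_n=T^n1$ belong to $\mathcal H$, take values in $[0,1]$ and decrease in $n$. Put $m_n=\mu(h_n)=\sum_{k\ge n}\nu(h_k)$. Then
$$\nu(h_{2n})\le m_n/n,\qquad \operatorname{cap}(h_{2n}>y)\le\nu(h_{2n})/y . \tag{10}$$
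Apply (iv) to $\{h_{2n}>y\}$ with $uy^{1/(2\kappa)}$ in place of $u$, and integrate over $0<y<1$. By (8) and (10),
$$m_{2n}\le\int_0^1\Big(\frac{u\,m_n}{n}\,y^{1/(2\kappa)-1}+\frac{2^\kappa M}{r(u)}\,y^{-1/2}\Big)dy=\frac{2\kappa u}{n}\,m_n+\frac{2^{\kappa+1}M}{r(u)} .$$
With $u=2^{-\kappa-2}n/\kappa$, this gives
$$r(2n)m_{2n}\le\tfrac12r(n)m_n+M'$$
for a constant $M'$. Hence $r(2^k)m_{2^k}$ is bounded.

We now pass from regeneration tails to total variation. This step is classical for polynomial rates, and we give an argument that covers all doubling rates. Let $\Delta_n=\|\nu K^n-\pi\|$, which decreases to 0. The identities
$$K^{2n}=T^nK^n+\sum_{j<n}(T^js)\otimes\nu K^{2n-1-j},\qquad h_n+\sum_{j<n}T^js=1$$
give
$$d_{2n\ell}(x)\le2h_n(x)+\Delta_n. \tag{11}$$
The signed measure $\sigma=\nu K^n-\pi$ has total mass 0. Also $|\sigma|\le\mu$, because $\nu K^n\le\mu K^n=\mu$ and $\pi\le\mu$. Therefore
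$$\Delta_{4n}\le\Delta_{3n}\le\int d_{2n\ell}\,d|\sigma|\le2m_n+\Delta_n^2 .$$
Put $z_k=r(4^k)\Delta_{4^k}$. Then $z_{k+1}\le M''+4^\kappa\Delta_{4^k}z_k$ for a constant $M''$. Since $\Delta_n\to0$, the sequence $(z_k)$ is bounded.

By (10) and the bound on $r(2^k)m_{2^k}$, the function $H=\sum_{k\ge0}r(2^k)h_{2^k}$ has $\nu(H)<\infty$. It therefore belongs to $\mathcal H$ and is finite almost everywhere. Now (11) gives
$$r(4^k)\,d_{2\ell4^k}(x)\le2H(x)+z_k .$$
Since $d_n(x)$ is nonincreasing, (i) follows from (8). The last assertion follows in the same way, by integrating (11) and using $\pi(h_n)\le m_n$. $\square$

Take $r(t)=1\vee t^p$ with $p>0$, and let $\alpha=p/(1+p)$. The theorem then says
$$d_n(x)=O(n^{-p})\text{ for a.e. }x\iff\pi(U>t)=O(t^{-\alpha})\text{ for all }U\in\mathcal U. \tag{12}$$
Applying the equivalence of (i) and (ii) for rational $p$ shows that the order of $(d_n(x))$ is almost everywhere equal to a constant $p_*\in[0,\infty]$. We call $p_*$ the *order of the chain*.

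### 3.1. Reduction to a single test function

In Theorem 3.1 the function which refutes a rate depends on that rate. At a small cost, one function suffices for all times. No assumption on the speed of convergence is needed.

**THEOREM 3.2.** *There is $U\in\mathcal U$ with $PU\le U+1$ such that the function*
$$\Lambda(u)=\sup_{t>0}\{\pi(U>t)-u/t\}$$
*has the following property. For almost every $x$, every $0<\delta<1$ and every $N>0$, there is $M<\infty$ with*
$$\Lambda\big(n+U(x)\big)\le d_n(x)\le M\big\{\Lambda(n^{1-\delta})+n^{-N}\big\},\qquad n\ge1. \tag{13}$$

PROOF. The left inequality is (4). For the right one, define
$$\Gamma(u)=\sup_A\{\mu(A)-u\operatorname{cap}(A)\},\qquad u\ge0.$$
This function is nonnegative, nonincreasing and Lipschitz, with $\Gamma(0)=\mu(E)$. For an integer $\kappa\ge1$ define $r$ by
$$\mu(E)/r(t)=\sup_{0<y\le1}y^\kappa\,\Gamma(yt).$$
Then $r$ is a rate function. Restricting the supremum for $r(2t)$ to $y\le1/2$ shows that $r(2t)\le2^\kappa r(t)$. Taking $y=1$ shows that (iv) of Theorem 3.1 holds. Splitting the supremum at $y=n^{-\delta/2}$, we conclude that
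$$d_n(x)=O\big(\Gamma(n^{1-\delta/2})+n^{-\kappa\delta/2}\big) \tag{14}$$
for all $\kappa$ and $\delta$, and for all $x$ outside a single null set.

For each $j\ge1$ with $\Gamma(2^j)>0$, choose $A_j$ with
$$a_j:=\mu(A_j)>2^j\operatorname{cap}(A_j)+\Gamma(2^j)/2 .$$
Then choose $H_j\in\mathcal H$ with $H_j\ge\mathbb 1_{A_j}$ and $\nu(H_j)<2^{-j}a_j$. Summing over these $j$, put
$$H=\sum_j\frac{2^j}{2j^2a_j}\,H_j,\qquad U=JH .$$
Since $\nu(H)\le1$, Lemma 2.4 gives $U\in\mathcal U$ and $PU\le U+1$.

On $A_j$ we have $U>t_j:=2^j/(3j^2a_j)$, and $\pi(A_j)=\pi(s)a_j$. Using $t=t_j$ in the definition of $\Lambda$ gives
$$\Lambda(u)\ge\pi(s)\,\Gamma(2^j)/4\qquad\text{for }u\le\pi(s)2^j/(6j^2).$$
This also holds when $\Gamma(2^j)=0$, since $\Lambda\ge0$. Choose $j$ with $2^j\le n^{1-\delta/2}<2^{j+1}$. For large $n$ we obtain
$$\Gamma(n^{1-\delta/2})\le4\Lambda(n^{1-\delta})/\pi(s).$$
Insert this in (14) with $\kappa\ge2N/\delta$. $\square$

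### 3.2. Existence of solutions to the drift condition

Consider the inequality
$$\pi\big((Rf)^\alpha\big)\le M_\alpha\,\pi(f)^\alpha\qquad\text{for all $\pi$-integrable }f\ge0, \tag{15}$$
with $M_\alpha<\infty$. Solutions of (1) can be built from it by the iteration of Gagliardo (1965), which Quinn and Verbitsky (2018) use for sublinear integral inequalities. We need a version for countably many exponents.

**LEMMA 3.3.** *Let $U\in\mathcal U$ and $\alpha_1,\alpha_2,\ldots\in(0,1)$. Suppose that* (15) *holds and $\pi(U^\alpha)<\infty$ for each $\alpha=\alpha_k$. Then there is one function $V\ge U$ which solves* (1) *for every $\alpha_k$, with $C=D$.*

PROOF. Let $b$ be as in (3), and put
$$c_k=2^{-k}\big/\big\{1+\pi(U^{\alpha_k})+(2+b)M_{\alpha_k}\big\}.$$
Define $f_0=1+b$ and
$$f_{n+1}=1+b+\sum_kc_k(U+Rf_n)^{\alpha_k}.$$
By induction, $f_n$ is increasing in $n$ and $\pi(f_n)\le2+b$. The second claim uses (15) and the subadditivity of $v\mapsto v^{\alpha_k}$.

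Let $f=\lim f_n$ and $V=U+Rf$. Then $V\ge f\ge1$, and $V$ is finite almost everywhere. Monotone convergence gives $f=1+b+\sum_kc_kV^{\alpha_k}$. Adding (3) and (7) now gives
$$PV+\sum_kc_kV^{\alpha_k}\le V+(2+b)\mathbb 1_D/\pi(D).\qquad\square$$

**THEOREM 3.4.** *For $0<\alpha<1$, the following are equivalent:*

(i) *The drift condition* (1) *has a solution.*

(ii) *$\pi(U^\alpha)<\infty$ for every $U\in\mathcal U$.*

(iii) *Inequality* (15) *holds for some $M_\alpha<\infty$.*

PROOF. Lemma 3.3 with $U=0$ shows that (iii) implies (i).

If (iii) fails, then by homogeneity there are $f_k\ge0$ with $\pi(f_k)\le2^{-k}$ and $\pi((Rf_k)^\alpha)\ge k$. The function $U=R(\sum_kf_k)$ belongs to $\mathcal U$ by Lemma 2.4, and $\pi(U^\alpha)=\infty$. So (ii) implies (iii).

Now let $V$ solve (1), and put $h=J\mathbb 1_C$. Iterating (1) gives $KV+cV^\alpha\le V+bh$. The function $W=V+bGh$ therefore satisfies $TW+cV^\alpha\le W$. By Lemma 2.3, $Gh$ is bounded, so $W$ is at most a constant multiple of $V$. Hence, for some $c'>0$,
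$$TW+c'W^\alpha\le W,\qquad \nu(W)<\infty .$$

Let $U\in\mathcal U$. Choose $H\in\mathcal H$ with $H\ge U\vee1$, and put $F=H^\alpha W^{1-\alpha}$. Where $F$ is finite, Hölder's inequality and the concavity of $v\mapsto v^{1-\alpha}$ give
$$TF\le(TH)^\alpha(TW)^{1-\alpha}\le H^\alpha(W-c'W^\alpha)^{1-\alpha}\le F-(1-\alpha)c'H^\alpha .$$
Thus $TF+(1-\alpha)c'H^\alpha\le F$ everywhere. Iteration gives $(1-\alpha)c'\,G(H^\alpha)\le F$. Integrating against $\nu$ and using $\nu G=\mu$, we find
$$(1-\alpha)c'\,\mu(H^\alpha)\le\nu(F)\le\nu(H)^\alpha\nu(W)^{1-\alpha}<\infty .$$
So (i) implies (ii). $\square$

Comparing with (12) locates the gap between the drift condition and its conclusion. Convergence at rate $O(n^{-\alpha/(1-\alpha)})$ means that $\mathcal U$ lies in weak $L^\alpha(\pi)$, whereas (1) means that $\mathcal U$ lies in $L^\alpha(\pi)$.

There is also a function space interpretation. By (7), $Rf-\pi(f)R1$ solves Poisson's equation almost everywhere for $f\in L^1(\pi)$. Jarner and Roberts (2002) describe drift conditions as bounds for the fundamental kernel between weighted supremum-norm spaces. Theorem 3.4 shows that (1) is equivalent to the bound $R\colon L^1(\pi)\to L^\alpha(\pi)$, in which no test function appears.

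The failure of (1) is itself enough for a lower bound.

**COROLLARY 3.5.** *Let $0<\alpha<1$ and $p=\alpha/(1-\alpha)$. If* (1) *has no solution, then for almost every $x$,*
$$\sum_{n\ge1}\big(d_n(x)/n\big)^{1-\alpha}=\infty .$$
*In particular, $\limsup_n n^p(\log n)^\lambda d_n(x)=\infty$ for every $\lambda>p+1$.*

PROOF. Take $U\in\mathcal U$ with $\pi(U^\alpha)=\infty$, and let $U(x)<\infty$. Every $d_n(x)$ is positive, since $P^nU(x)<\infty=\pi(U)$.

Put $t_k=2^k/d_{2^k}(x)$, which increases to infinity, and $B=1+U(x)+b$. For $t\le t_{k+1}$, (4) with $n=2^{k+1}$ gives $\pi(U>t)\le B2^{k+1}/t$. Integrating $\alpha t^{\alpha-1}\pi(U>t)$ over the intervals $[t_k,t_{k+1}]$, we get
$$\infty=\pi(U^\alpha)\le t_0^\alpha+\frac{2\alpha B}{1-\alpha}\sum_{k\ge0}2^k\big(d_{2^k}(x)/2^k\big)^{1-\alpha}.$$
Cauchy's condensation test gives the first claim, and the second follows from it. $\square$

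### 3.3. Matching bounds in all norms

We now combine the two constructions.

**THEOREM 3.6.** *Suppose the order of the chain satisfies $0<p_*<\infty$, and let $\alpha_*=p_*/(1+p_*)$. There is a function $V$ with the following properties.*

(i) *$V$ solves* (1) *for every $0<\alpha<\alpha_*$, with $c$ depending on $\alpha$.*

(ii) *For $\alpha_*<\alpha<1$, we have $\pi(V^\alpha)=\infty$, and* (1) *has no solution.*

(iii) *If $V(x)<\infty$ and $0\le\gamma<\alpha_*$, the order of $\|P^n(x,\cdot)-\pi\|_{V^\gamma}$ equals $(\alpha_*-\gamma)/(1-\alpha_*)$.*

*If in addition $d_n(y)=n^{-p_*+o(1)}$ for all $y$ in a set of positive $\pi$-measure, then for $x$ and $\gamma$ as in* (iii),
$$\|P^n(x,\cdot)-\pi\|_{V^\gamma}=n^{-(\alpha_*-\gamma)/(1-\alpha_*)+o(1)}. \tag{16}$$

PROOF. Let $U$ and $\Lambda$ be as in Theorem 3.2. By (12), every member of $\mathcal U$ has finite moments of all orders $\alpha<\alpha_*$. Theorem 3.4 then gives (15) for these $\alpha$. Lemma 3.3 with $\alpha_k\uparrow\alpha_*$ gives a function $V\ge U$ satisfying (i).

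We record two facts about $\Lambda$. First, by the right inequality in (13),
$$\Lambda(u)=O(u^{-p})\quad\text{implies}\quad p\le p_*. \tag{17}$$
Second, if $0<\alpha<1$ and $B=1+\pi(U^\alpha)<\infty$, then $\pi(U>t)\le Bt^{-\alpha}$. Hence
$$\pi(U>t)>u/t\quad\text{implies}\quad t>(u/B)^{1/(1-\alpha)}. \tag{18}$$
In this case $\Lambda(u)=O(u^{-\alpha/(1-\alpha)})$, so (17) forces $\alpha\le\alpha_*$. Since $V\ge U$, this and Theorem 3.4 prove (ii).

Now let $\gamma<\alpha<\alpha_*$ and $V(x)<\infty$. By Theorem 2.1, the order in (iii) is at least $(\alpha-\gamma)/(1-\alpha)$. On the other hand, (6) and (18) with $u=n+U(x)$ give
$$\|P^n(x,\cdot)-\pi\|_{V^\gamma}\ge(n/B)^{\gamma/(1-\alpha)}\,\Lambda\big(n+U(x)\big). \tag{19}$$
Since $\Lambda$ is nonincreasing, (17) and (19) show that the order is at most $p_*-\gamma/(1-\alpha)$. As $\alpha\uparrow\alpha_*$, both bounds tend to $(\alpha_*-\gamma)/(1-\alpha_*)$. This proves (iii).

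Under the additional assumption, choose $y$ in the given set at which (13) holds. Taking $N>p_*$ and letting $\delta\downarrow0$ gives $\Lambda(u)\ge u^{-p_*-o(1)}$. Then (19) gives the lower bound in (16), and (iii) gives the upper bound. $\square$

## 4. Central limit theorems

For a real-valued $\pi$-integrable function $g$, put
$$Z_n(g)=n^{-1/2}\sum_{k=1}^n\big(g(X_k)-\pi(g)\big).$$
We say that the CLT holds for $g$ if, from every starting point, $Z_n(g)$ converges weakly to a centered normal law, possibly degenerate.

Theorem 4.4 of Jarner and Roberts (2002), stated for chains with an atom, leads to the envelope $V^{\alpha-1/2}$. Brešar, Mijatović and Roberts (2025) give conditions for failure of the CLT for specified functions, under additional drift and topological assumptions. For a whole class of functions, (3) alone gives a necessary condition.

**THEOREM 4.1.** *Let $V\in\mathcal U$ with $V\ge1$, and let $\gamma\ge0$ satisfy $\pi(V^\gamma)<\infty$. Suppose $V(x)<\infty$ and that $(Z_n(g))$ is tight under $\mathsf P_x$ for every $g$ with $|g|\le V^\gamma$. Then $\pi(V>t)=O(t^{-\gamma-1/2})$.*

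PROOF. Work on the absorbing set $\{V<\infty\}$, in the Banach space with norm $\sup|g|/V^\gamma$. The sets
$$\{g:\mathsf P_x(|Z_n(g)|>k)\le1/8\text{ for all }n\},\qquad k\ge1,$$
are closed by Fatou's lemma, and they cover the space. By Baire's theorem one of them contains a ball. Taking differences and rescaling, we find $M$ such that
$$\mathsf P_x(|Z_n(g)|>M)\le1/4\qquad\text{for all $n$ and all }|g|\le V^\gamma .$$

Take $g=t^\gamma\mathbb 1_{\{V>t\}}$ and $n=\lfloor t/(4b)\rfloor$, with $t$ large. By (5), the event $g(X_1)=\dots=g(X_n)=0$ has probability at least $1/2$. On this event $|Z_n(g)|=\sqrt n\,t^\gamma\pi(V>t)$. This number is therefore at most $M$. $\square$

**THEOREM 4.2.** *Suppose $0<p_*<\infty$, let $V$ be as in Theorem 3.6, and let $0\le\gamma<\alpha_*$. If $\gamma<\alpha_*-1/2$, the CLT holds for every $g$ with $|g|\le V^\gamma$. If $\gamma>\alpha_*-1/2$, it fails for some such $g$.*

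PROOF. Let $\gamma>\alpha_*-1/2$. If the CLT held throughout the class, Theorem 4.1 would give $\pi(V^\alpha)<\infty$ for some $\alpha>\alpha_*$. This contradicts Theorem 3.6(ii).

For the other claim we use the theorem of Ibragimov (1962); see also Jones (2004). It states that a stationary sequence with a finite moment of order $\rho>2$ obeys the CLT if its strong mixing coefficients $a_n$ satisfy $\sum_n a_n^{1-2/\rho}<\infty$.

We may assume $\gamma>0$. Choose $\alpha\in(\gamma+1/2,\alpha_*)$ and put $\rho=\alpha/\gamma>2$. Then $\pi(|g|^\rho)\le\pi(V^\alpha)<\infty$. By Theorem 3.1, $a_n\le\pi(d_n)=O(n^{-\alpha/(1-\alpha)})$. The series converges because $(\alpha-2\gamma)/(1-\alpha)>1$, so the CLT holds for the stationary chain.

It extends to every starting point $x$. Indeed, the first $k$ summands do not affect the limit, and the law of $(X_k,X_{k+1},\dots)$ is within $d_k(x)$ of the stationary law. $\square$

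## 5. Examples

In the following examples the class $\mathcal U$ is simple enough for the criteria of Section 3 to be evaluated.

**EXAMPLE 5.1.** Consider an irreducible, aperiodic, positive recurrent birth and death chain on $\mathbb N_0$. Let $w_x=\pi(x)P(x,x+1)$, and let $S(x)=\sum_{y<x}1/w_y$ be the scale function.

**PROPOSITION 5.1.** *For $0<\alpha<1$,* (1) *has a solution if and only if $\pi(S^\alpha)<\infty$. For a doubling rate function $r$, the sequence $r(n)d_n(x)$ is bounded if and only if $r(n)\pi(S>nr(n))$ is bounded.*

PROOF. Since $PS=S$ away from 0, we have $S\in\mathcal U$. For any $U\in\mathcal U$, detailed balance gives
$$w_x\big(U(x+1)-U(x)\big)=\sum_{y\le x}\pi(y)(PU-U)(y)\le b .$$
Hence $U\le U(0)+bS$. Now apply Theorems 3.4 and 3.1, using (8) to absorb the constants. $\square$

Take the Metropolis chain with symmetric proposals $\pm1$ and target
$$\pi(x)\propto(x+2)^{-1-2p}\log^{-\lambda}(x+2),$$
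where $p=\alpha/(1-\alpha)$ and $\lambda\ge0$. Then $S(x)\asymp x^{2+2p}\log^\lambda x$, and
$$\pi(x)S(x)^\alpha\asymp x^{-1}(\log x)^{-\lambda/(p+1)}.$$
So (1) has a solution exactly when $\lambda>p+1$.

Let $r(t)=(1+t)^p\log^\lambda(e+t)$. For large $n$, the inequality $S(x)>nr(n)$ forces $x$ to exceed a constant multiple of $\sqrt n$. This event has probability $O(1/r(n))$. Hence $d_n(x)=O(n^{-p}\log^{-\lambda}n)$.

The choice $\lambda=p+1$ gives a chain which converges at this rate although (1) has no solution. The range $\lambda>p+1$ in Corollary 3.5 therefore cannot be enlarged.

**EXAMPLE 5.2.** Consider the independence sampler whose proposal has density $0<q<\infty$ with respect to $\pi$. Its kernel is
$$P(x,dy)=\big(q(x)\wedge q(y)\big)\pi(dy)+\big(1-a(x)\big)\delta_x(dy),$$
where $a(x)=\int(q(x)\wedge q(y))\,\pi(dy)\le q(x)$. For $U\ge0$,
$$\pi(qU)<\infty\ \Longrightarrow\ U\in\mathcal U\ \Longrightarrow\ \pi\big((q\wedge1)U\big)<\infty. \tag{20}$$
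The first implication holds because $PU\le U+\pi(qU)$. The second holds because $PU$ is finite at some point.

**PROPOSITION 5.2.** *Let $0<\alpha<1$ and $p=\alpha/(1-\alpha)$. For the independence sampler,* (1) *has a solution if and only if $\pi(q^{-p})<\infty$.*

PROOF. Hölder's inequality gives
$$\pi(U^\alpha)\le\pi\big((q\wedge1)U\big)^\alpha\,\pi\big((q\wedge1)^{-p}\big)^{1-\alpha}.$$
Sufficiency follows from this, (20) and Theorem 3.4.

If $\pi(q^{-p})=\infty$, the converse of Hölder's inequality gives $g\ge0$ with $\pi(g^{1/\alpha})<\infty$ and $\pi(gq^{-\alpha})=\infty$. Then $U=g^{1/\alpha}/q$ belongs to $\mathcal U$ and $\pi(U^\alpha)=\infty$. $\square$

For the uniform target and $q(x)=(\rho+1)x^\rho$, Proposition 5.2 of Jarner and Roberts (2002) solves (1) for all $\alpha<1/(1+\rho)$. The criterion above shows that no test function reaches the endpoint.

The same sampler shows that Theorem 3.1 cannot be extended to any further rate function.

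**PROPOSITION 5.3.** *Let $r$ be a rate function which is not doubling. There is an independence sampler on $\mathbb N_0$ which satisfies* (iii) *of Theorem 3.1 but has $\sup_nr(n)d_n(x)=\infty$ for every $x$.*

PROOF. Choose integers $2\le n_1<n_2<\cdots$ with $r(n_1)\ge4$, $r(n_{k+1})\ge2r(n_k)$ and $r(4n_k)/r(n_k)\to\infty$. For $k\ge1$ put $\pi(k)=1/r(n_k)$ and $q(k)=1/n_k$. Determine $\pi(0)$ and $q(0)$ by normalization. Then $q$ is decreasing and $\pi(q<1/n)\le2/r(n)$.

For $U\in\mathcal U$, (20) and Markov's inequality give
$$\pi\big(U>nr(n)\big)\le\pi(q<1/n)+\pi\big((q\wedge1)U>r(n)\big)=O\big(1/r(n)\big).$$
So (iii) holds.

For the lower bound we use the eigenfunctions found by Liu (1996). Let $I_k=\{0,\dots,k-1\}$ and $f=\pi(k)\mathbb 1_{I_k}-\pi(I_k)\mathbb 1_{\{k\}}$. Then $|f|\le1$ and $\pi(f)=0$. Substitution in the kernel gives $Pf=(1-a(k))f$. For $x<k$ it follows that
$$d_{4n_k}(x)\ge\pi(k)(1-1/n_k)^{4n_k}\ge4^{-4}/r(n_k).$$
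Hence $r(4n_k)d_{4n_k}(x)\to\infty$. $\square$

**EXAMPLE 5.3.** A kernel $P'$ dominates $P$ in the sense of Peskun (1973) if both are reversible for $\pi$ and $P'\ge P$ off the diagonal. Such a change never increases asymptotic variances. It can nevertheless destroy the drift condition.

**PROPOSITION 5.4.** *For each $0<\alpha<1$ there are irreducible, aperiodic, positive recurrent kernels $P$ and $P'$ on a countable space such that $P'$ dominates $P$, and* (1) *has a solution for $P$ but none for $P'$.*

PROOF. The states are $0$ and $x_k,y_k$ for $k\ge1$. Let $e_k=2^{-k^2}$. Let $\pi$ be proportional to 1 at 0, and to $e_k^\alpha/k$ at each of $x_k$ and $y_k$.

Define symmetric edge weights $w(x_k,y_k)=w(y_k,0)=e_k$. Obtain $w'$ by adding the edges $w'(y_k,x_{k-1})=2^ke_k$ for $k\ge2$. The total $w'$-weight at a state $z$ is at most a constant times $\pi(z)$. For small $\theta>0$ we may therefore put
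$$P(z,z')=\theta w(z,z')/\pi(z),\qquad P'(z,z')=\theta w'(z,z')/\pi(z),\qquad z\ne z',$$
with holding probabilities at least $1/2$. Then $P'$ dominates $P$.

Let $U\in\mathcal U$ for $P$. Condition (3) at 0 gives $\sum_ke_kU(y_k)<\infty$. At $y_k$ it gives
$$e_kU(x_k)\le2e_kU(y_k)+b\pi(y_k)/\theta ,$$
so $\sum_ke_kU(x_k)<\infty$ as well. Since $\sum_kk^{-1/(1-\alpha)}<\infty$, Hölder's inequality gives $\pi(U^\alpha)<\infty$. By Theorem 3.4, (1) has a solution for $P$.

For $P'$, define $U(0)=U(y_1)=0$ and
$$U(x_k)=U(y_k)+1/e_k\quad(k\ge1),\qquad U(y_k)=U(x_{k-1})+1/(2^ke_k)\quad(k\ge2).$$
The sum $\sum_{z'}w'(z,z')(U(z')-U(z))$ equals 0 at $x_k$, equals $-e_kU(y_k)$ at $y_k$ for $k\ge2$, and equals 1 at $y_1$. At 0 it equals $\sum_ke_kU(y_k)$. This is finite because $e_kU(y_k)\le2^{-k}+4e_k/e_{k-1}$ for $k\ge2$.

Thus $U\in\mathcal U$ for $P'$. But $\pi(x_k)U(x_k)^\alpha$ is at least a constant times $1/k$, so $\pi(U^\alpha)=\infty$. By Theorem 3.4, (1) has no solution for $P'$. $\square$
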